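# ON ATTAINING THE MINIMUM OF $L^p$ ERROR IN MODE ESTIMATION

Claude

*Autonomous unpublished manuscript*

We consider the mode of a normal-kernel density estimator in $\mathbb R^d$. The bandwidth matrix may be any $H\le b^2I$ that does not undersmooth severely, where $b\to0$ and $nb^{d+6}\to\infty$. The density has five bounded continuous derivatives, a finite $p$th moment and a unique, nondegenerate highest peak. We determine exactly when the smallest $L^p$ error available in this range can be attained, locally uniformly in the density. The smoothed bootstrap rule of Grund and Hall, with a pilot bandwidth of size $\tau=n^{-1/(d+10)}$, attains it whenever any estimator does. Depending on the third derivatives at the mode, this happens always, or if and only if $b=O(\tau)$, or if and only if $b=o(\tau)$. Among pilots $h_1\to0$ with $nh_1^{d+6}/(\log n)^2\to\infty$, no other size has this property.

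*Key words and phrases.* Bandwidth matrix, convergence in $L^p$, kernel density estimator, mode, pilot bandwidth, smoothed bootstrap.

**1. Introduction.** Kernel estimation of a mode goes back to Parzen (1962). Eddy (1980) and Romano (1988) obtained limit distributions under optimal smoothing, the latter allowing random bandwidths. Tsybakov (1990) gave minimax rates, Mokkadem and Pelletier (2003) developed multivariate limit theory, and Chacón (2020) has reviewed the subject. Chacón and Duong (2013) constructed bandwidth matrix selectors for the related problem of estimating a density gradient under integrated squared error.

Grund and Hall (1995) studied the actual $L^p$ error of the univariate estimator, and proposed minimising a smoothed bootstrap estimate of it. For a second-order kernel, and a density with nonzero third derivative at the mode, they showed that the selected bandwidth is asymptotic to the best one. They also found that a pilot of size $n^{-1/11}$ makes the relative error of the bandwidth smallest.

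That theory balances a leading bias term against variance, and the balance can fail. Bias vanishes under symmetry [Chacón and Fernández Serrano (2024)]. In density estimation it can also be cancelled by the shape of a bandwidth matrix [Terrell and Scott (1992)] or by a special bandwidth [Hazelton (1998), Sain and Scott (2002)]. Yamasaki and Tanaka (2023, Section 2.5) discuss the effect of kernel shape on the mode estimator. Cancellation can make the minimum error very small, and Devroye and Lugosi (2000) showed that the analogous minimum for variable kernel density estimators is out of reach of every selector. So when can the minimum $L^p$ error of a mode estimator be attained, and does the bootstrap then attain it?

We answer both questions for the normal kernel, in every dimension and with no assumption on the leading bias term. Section 2 gives a condition that is necessary for any estimator to attain the minimum. Section 3 shows that the same condition is sufficient for the bootstrap rule. The conclusion concerns the actual $L^p$ error of the estimator with the selected bandwidth, and appears to be new even in the univariate case with nonzero bias. Section 3 also shows that the pilot size $n^{-1/(d+10)}$, which is that of Grund and Hall when $d=1$, is forced by first-order performance. Examples are given in Section 4.

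The main difficulty is that the best bandwidth matrix has no general formula, and its eigenvalues may be of different orders. We use a convexity property of $L^p$ error to confine all near-minimisers without locating them. Our benchmark throughout is the best bandwidth for the given kernel; estimators based on other kernels may do better.

As to notation, fix $p\ge1$ and $d\ge1$. Throughout, $f$ is a density on $\mathbb R^d$ with bounded continuous derivatives up to order five and finite $p$th moment. It has a unique global maximiser $m$, and $Q=-\nabla^2f(m)$ is positive definite. Let $\|F\|_{(k)}$ be the largest supremum norm of the derivatives of $F$ of orders $0,\dots,k$.

A *perturbation* of $f$ is a sequence of densities $g=g_n$ with $\|g-f\|_{(3)}\to0$ and $\int|x|^pg=O(n^c)$ for some $c\ge0$. It is *smooth* if also $\|g\|_{(5)}$ and $\int|x|^pg$ are bounded. Since $f$ vanishes at infinity and $Q>0$, a function close to $f$ in $\|\cdot\|_{(2)}$ has a unique global maximiser, which is close to $m$. That of $g$ is written $m_g$.

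Let $\phi_H$ be the $N(0,H)$ density and put $F_H=F*\phi_H$. Given a sample $X_1,\dots,X_n$ from $g$, let $\hat m(H)$ be a measurable choice of global maximiser of
$$\hat f_H(x)=n^{-1}\sum_{i=1}^n\phi_H(x-X_i).$$
Write $\|H\|$ and $h(H)^2$ for the largest and smallest eigenvalues of $H$, and put
$$\sigma(H)=\{n(\det H)^{1/2}h(H)^2\}^{-1/2}.$$
The upper limit $b=b_n$ is always assumed to satisfy
$$b\to0,\qquad nb^{d+6}\to\infty,\tag{1.1}$$
and the range of bandwidths is
$$\mathscr H=\{H:\ 0<H\le b^2I,\ \sigma(H)\le h(H)^{3/2}\}.$$
For $d=1$ and $H=h^2$ this is $n^{-1/6}\le h\le b$. With $\sigma_b=\sigma(b^2I)$ and $\tau=n^{-1/(d+10)}$,
$$\sigma_b=(nb^{d+2})^{-1/2}=b^2\tau^2(\tau/b)^{(d+6)/2}=o(b^2).\tag{1.2}$$
Finally, $\|Y\|_p=(E|Y|^p)^{1/p}$, $N$ is a standard normal vector, $\lesssim$ and $\asymp$ denote inequalities up to constants, and $\kappa(H,G)$ is the least $u\ge1$ such that $G/u\le H\le uG$.

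**2. The $L^p$ error and its minimum.** Define
$$R_g(H)=\|\hat m(H)-m_g\|_p,\qquad R_0(g)=\inf_{H\in\mathscr H}R_g(H).$$
Put $\eta_H=\hat f_H-g_H$, $\zeta_H=\nabla\eta_H(m_g)$ and $\beta_g(H)=\nabla g_H(m_g)$. For symmetric $A$ let $\Delta_A=\sum A_{jk}\partial_j\partial_k$, and define the linear maps
$$T(A)=\nabla\Delta_Af(m),\qquad T_g(A)=\nabla\Delta_Ag(m_g).$$
By the heat equation,
$$\beta_g(H)=\tfrac12\int_0^1\nabla\Delta_Hg_{sH}(m_g)\,ds.\tag{2.1}$$
Hence, uniformly in $H\le b^2I$,
$$\beta_g(H)=\tfrac12T(H)+o(\|H\|),\qquad \beta_g(H)=\tfrac12T_g(H)+O(\|H\|^2),\tag{2.2}$$
the first for every perturbation and the second for smooth ones.

Let $Z_H$ be centred normal with covariance $\frac12(4\pi)^{-d/2}f(m)\,n^{-1}(\det H)^{-1/2}H^{-1}$. Write $\|Y\|_Q=\|Q^{-1}Y\|_p$ and $\Psi(y,H)=\|y+Z_H\|_Q$. Our first result extends the leading term in Theorem 2.3 of Grund and Hall (1995) to matrices of arbitrary shape.

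THEOREM 2.1. *Let $g$ be a perturbation of $f$. There are events $\Omega_n$, not depending on $b$, with $P(\Omega_n^c)=O(n^{-p})$, on which*
$$\hat m(H)-m_g=\{Q+o(1)\}^{-1}\{\beta_g(H)+\zeta_H\}\tag{2.3}$$
*uniformly in the sample and in $H\in\mathscr H$. Even if $H\in\mathscr H$ depends on the data,*
$$E\{|\hat m(H)-m_g|^pI(\Omega_n^c)\}=O(n^{-p})=o(\sigma_b^p).\tag{2.4}$$
*Uniformly in nonrandom $H\in\mathscr H$, there is a coupling with $\|\zeta_H-Z_H\|_p=o\{\sigma(H)\}$, and*
$$R_g(H)\sim\Psi\{\beta_g(H),H\}.\tag{2.5}$$

We say that an estimator $\check m$ *attains the minimum at $f$* if
$$\limsup_{n\to\infty}\|\check m-m_g\|_p/R_0(g)\le1$$
for every smooth perturbation $g$ of $f$. It *attains the order of the minimum* if this upper limit is always finite. Some uniformity is indispensable, since otherwise the constant $\check m=m$ would qualify; compare Brown, Low and Zhao (1997).

Attainability is governed by the cone $\mathscr N=\{A\ge0:T(A)=0\}$. Call $f$ of *type* I if $\mathscr N=\{0\}$, of *type* III if $\mathscr N$ contains a positive definite matrix, and of *type* II otherwise. Consider the conditions
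$$f\text{ is of type I;\quad or of type II and }b=O(\tau);\quad\text{or of type III and }b=o(\tau),\tag{2.6}$$
$$f\text{ is of type I;\quad or }b=O(\tau).\tag{2.7}$$

THEOREM 2.2. *If some estimator attains the minimum at $f$, then (2.6) holds. If some estimator attains its order, then (2.7) holds.*

For the converse we need a stability property of the approximate criterion.

LEMMA 2.1. *Let $S=S_n$ be linear maps, with bounded norms, from symmetric matrices to $\mathbb R^d$. Let $H_0$ minimise $\rho(H)=\Psi\{\frac12S(H),H\}$ over $0<H\le b^2I$, and put $\rho_0=\rho(H_0)$. Then, for $0<H\le b^2I$:*

(i) *$\rho_0\asymp\sigma(H_0)\lesssim h(H_0)^2$, so that $H_0\in\mathscr H$ for large $n$;*

(ii) *if $\rho(H)\le u\rho_0$, then $\kappa(H,H_0)\le4(2u)^{2d+12}$;*

(iii) *if $H=H_n$ and $\rho(H)/\rho_0\to1$, then $\kappa(H,H_0)\to1$ and $S(H)-S(H_0)=o(\rho_0)$.*

PROOF. Jensen's inequality, symmetry and the triangle inequality give
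$$\Psi(y,H)\ge\max\{|Q^{-1}y|,\Psi(0,H)\},\qquad\Psi(y,H)\asymp|y|+\sigma(H).\tag{2.8}$$
In particular $H_0$ exists. We use three further facts about a centred normal vector $Z$ that is not identically zero.

(a) $\|y+Z\|_Q$ does not decrease when the covariance of $Z$ increases. This is Jensen's inequality.

(b) $\|y+tZ\|_Q$ is strictly increasing in $t\ge0$. Indeed it is convex in $t$, and it exceeds its value at zero because $y+tZ$ is not confined to a ray.

(c) $\|y+Z\|_Q^p$ is strictly convex in $y$. This is clear for $p>1$. For $p=1$, failure at $y\ne y'$ would require $y+Z$ and $y'+Z$ to lie almost surely on a common ray from the origin. Then $y+Z$ would be nondegenerate normal on the line spanned by $y-y'$, and the two vectors would point in opposite directions with positive probability.

For (i), note that $\rho_0\le\rho(H_0/2)\le\frac12\rho_0+C\sigma(H_0)$, so $\rho_0\asymp\sigma(H_0)$. Put $h=h(H_0)$. If $h>b/2$, then $\sigma(H_0)\lesssim\sigma_b=o(h^2)$. Otherwise form $H'$ by replacing one eigenvalue $h^2$ of $H_0$ by $4h^2$. Then $\operatorname{cov}Z_{H'}\le\frac12\operatorname{cov}Z_{H_0}$, and by (a) and (b),
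$$\rho_0\le\rho(H')\le\rho_0-c\,\sigma(H_0)+Ch^2.$$
Here $c>0$ is independent of $n$, because the mean and covariance of $\{\frac12S(H_0)+Z_{H_0}\}/\sigma(H_0)$ lie in a compact set on which the covariance is nonzero. This proves (i).

Next write $H_0=MM^\top$ and $H=M\Lambda M^\top$ with $\Lambda=\operatorname{diag}(\lambda_i)$. Put
$$\bar H=\tfrac12(H+H_0),\qquad\bar y=\tfrac12S(\bar H),\qquad\theta=\prod_i\{2\lambda_i^{1/2}/(1+\lambda_i)\}^{1/4}\le1.$$
For all diagonal $D>0$, realise $Z_{MDM^\top}$ as the same multiple of $(M^\top)^{-1}(\det D)^{-1/4}D^{-1/2}N$, with a common $N$. For $\bar D=\frac12(I+\Lambda)$,
$$(\det\bar D)^{-1/4}\bar D_{ii}^{-1/2}\le\theta\{(\det\Lambda)^{-1/4}\lambda_i^{-1/2}\}^{1/2}\le\tfrac12\theta\{1+(\det\Lambda)^{-1/4}\lambda_i^{-1/2}\}.$$
Thus $\bar Z=\frac12(Z_H+Z_{H_0})$ satisfies $\operatorname{cov}Z_{\bar H}\le\theta^2\operatorname{cov}\bar Z$. Also $\operatorname{cov}\bar Z\ge\frac14\operatorname{cov}Z_{H_0}$. By (a),
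$$\rho(\bar H)\le\|\bar y+\theta\bar Z\|_Q\le\|\bar y+\bar Z\|_Q\le\tfrac12\{\rho(H)+\rho(H_0)\}.\tag{2.9}$$
This inequality holds for any two positive definite matrices.

If $\rho(H)\le u\rho_0$, then $|Q^{-1}\bar y|$ and $\|\bar Z\|_Q$ are at most $u\rho_0$. So for $0<t\le1$,
$$\rho_0\le\rho(t\bar H)\le u\rho_0\{t+\theta t^{-(d+2)/4}\}.$$
Taking $t=1/(2u)$ gives $\theta\ge(2u)^{-(d+6)/4}$. Since $\theta^4\le2\kappa(H,H_0)^{-1/2}$, part (ii) follows.

For (iii), divide (2.9) by $\rho_0$ and pass to a subsequence along which $\theta$ and all means and joint covariances converge. Every member of (2.9) then tends to 1, and the limit of $\bar Z/\rho_0$ is nonzero by (i). By (b), $\theta\to1$, so $\Lambda\to I$ and $\|Z_H-Z_{H_0}\|_p=o(\rho_0)$. Now (c) shows that $S(H)/\rho_0$ and $S(H_0)/\rho_0$ have the same limit. □

We end the section by proving Theorem 2.2. Theorem 2.1 is proved in the Appendix.

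PROOF OF THEOREM 2.2. We use Le Cam's two-point method, with two densities whose biases vanish, or nearly vanish, at different bandwidths. Take $m=0$. Passing to a subsequence, it suffices to treat two cases.

(α) $f$ is not of type I and $b/\tau\to\infty$. Choose $A_*\in\mathscr N$ with $\|A_*\|=\frac12$, and put $A=A_*+(\tau/b)I$.

(β) $f$ is of type III and $b\gtrsim\tau$. Choose a positive definite $A_*\in\mathscr N$ with $\|A_*\|=\frac12$, and put $A=A_*$.

Let $H=b^2A$. By (1.2), $\sigma(H)=o(\tau^4)$ in case (α) and $\sigma(H)=O(\tau^4)$ in case (β). In both cases $h(H)\gtrsim\tau$, so $H$ and $H/4$ eventually lie in $\mathscr H$. Fix $L\ge1$ and put
$$\delta=L^{-2/(d+10)}\tau,\qquad a=L\delta^4=L^{(d+2)/(d+10)}\tau^4.$$

Let $\chi$ be a smooth, radial, compactly supported function, equal to 1 near the origin and supported where $f>\frac12f(0)$. For $y,z\in\mathbb R^d$ define the odd functions
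$$U_y(x)=(y\cdot x)|x|^2\chi(x),\qquad W_z(x)=(z\cdot x)|x|^4\chi\{x/(Kb)\},$$
where $K$ is a constant. We seek $g=f+U_y+W_z$ such that, with $e_1$ the first coordinate vector,
$$\nabla g_H(0)=0,\qquad\nabla g_H(0)-4\nabla g_{H/4}(0)=-4ae_1.\tag{2.10}$$
These equations are linear in $(y,z)$. By (2.1), the contributions to their left-hand sides are:

- from $f$: $o(b^2)$ and $O(b^4)$;
- from $U_y$: $b^2\{(\operatorname{tr}A_*)I+2A_*+o(1)\}y$ and $O(b^4|y|)$;
- from $W_z$: $O(b^4|z|)$ and $b^4\{J_K+o(1)\}z$, for a fixed matrix $J_K$.

As $K\to\infty$, $J_K$ tends to $\frac34E(|Y|^4I+4|Y|^2YY^\top)$, where $Y=A_*^{1/2}N$. This limit is positive definite, so we may fix $K$ with $J_K$ invertible.

Divide the equations by $b^2$ and $b^4$, respectively. The system is then asymptotically block triangular with invertible diagonal blocks, and it has a solution with $y\to0$ and $z=O(1)$. The resulting $g$ is a smooth perturbation with mode 0, and it has $\beta_g(H)=0$ and $\beta_g(H/4)=ae_1$.

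Now let $\psi$ be odd, smooth and compactly supported, with $\nabla\psi(0)=e_1$. Then $g'(x)=g(x)+L\delta^5\psi(x/\delta)$ is another smooth perturbation, and its mode is $m'=\{Q+o(1)\}^{-1}ae_1$. The added term has gradient $O(a)$, supported in a ball of radius $O(\delta)$. Since $\|H\|\asymp b^2$, convolution with $\phi_{H/4}$ reduces that gradient to $O(a\delta/b)$. Therefore
$$\beta_{g'}(H/4)=ae_1+O(a\delta/b)-\{Q+o(1)\}m'=O(a\delta/b)+o(a).$$
By (2.5) and (2.8), with $C$ independent of $L$,
$$R_0(g)+R_0(g')\le C\{\sigma(H)+a\delta/b\}+o(a).\tag{2.11}$$

On the other hand $\int(g'-g)^2/g\le CL^2\delta^{d+10}=C/n$. The $\chi^2$ divergence between the two laws of the sample is therefore at most some $C'$, independent of $L$. Any test between them errs with probability at least $\frac14e^{-C'}$ under one of the two [Tsybakov (2009), Theorem 2.2]. So every estimator has $L^p$ error at least $ca$ under $g$ or $g'$, with $c>0$ independent of $L$. For each $n$ choose that density.

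In case (α), take $L=1$. The right-hand side of (2.11) is $o(a)$, so the order of the minimum is not attained. In case (β) it is eventually less than $ca/2$ if $L$ is large, so the minimum is not attained. □

**3. Bootstrap choice of the bandwidth matrix.** Let $H_1=h_1^2I$, where the nonrandom pilot bandwidth satisfies
$$h_1\to0,\qquad nh_1^{d+6}/(\log n)^2\to\infty.\tag{3.1}$$
Put $\tilde f=\hat f_{H_1}$ and $\tilde m=\hat m(H_1)$. Following Grund and Hall, draw a resample of size $n$ from $\tilde f$, compute its mode estimator $\hat m^*(H)$, and set
$$\hat R(H)=\bigl[E\{|\hat m^*(H)-\tilde m|^p\mid X_1,\dots,X_n\}\bigr]^{1/p}.$$
Let $\hat H$ be any measurable element of $\mathscr H$ with $\hat R(\hat H)\le(1+n^{-1})\inf_{\mathscr H}\hat R$. The next theorem is our main result.

THEOREM 3.1. *Let $h_1\asymp\tau$. The following are equivalent:*

(i) *some estimator attains the minimum at $f$;*

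(ii) *$\hat m(\hat H)$ attains the minimum at $f$;*

(iii) *condition (2.6) holds.*

*When they hold, for every smooth perturbation $g$,*
$$\|\hat m(\hat H)-m_g\|_p/R_0(g)\to1,\qquad\hat R(\hat H)/R_0(g)\to1\ \text{ in probability}.$$
*The equivalence remains true with "the order of the minimum" in* (i) *and* (ii) *and with (2.7) in* (iii).

The rule needs no knowledge of the type of $f$. If $f$ is of type III and $b\asymp\tau$, its error is $O(n^{-4/(d+10)})$, although both kernels are nonnegative. This is the minimax rate for five derivatives [Tsybakov (1990)].

The size of the pilot cannot be changed.

THEOREM 3.2. *Suppose that (3.1) holds but $h_1\asymp\tau$ fails. Then there is a sequence $b=o(\tau)$, satisfying (1.1), for which $\hat m(\hat H)$ does not attain even the order of the minimum at the standard normal density.*

Too wide a range can also do harm at a fixed density. Suppose that $f$ is of type III and $T$ maps onto $\mathbb R^d$. The function $V(A)=\Psi(0,b^2A)/\sigma_b$ does not depend on $n$. By (2.9) it has a unique minimiser $A_0$ in $\{A\in\mathscr N:0<A\le I\}$.

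THEOREM 3.3. *Let $f$ be of type* III *with $T$ onto, and let the sample be drawn from $f$. If $h_1\asymp\tau$ and $b/\tau\to\infty$, then in probability*
$$\frac{\hat m(\hat H)-m}{b^2h_1^2}\to w=-\tfrac14Q^{-1}\bigl\{\nabla\Delta_{A_0}\Delta_If(m)+\nabla^2\Delta_{A_0}f(m)\,Q^{-1}T(I)\bigr\}.$$

Since $A_0$ does not involve the fifth derivatives, a small change in them will make $w\ne0$. The error then grows with $b$. Once $b\,n^{4/\{(d+6)(d+10)\}}\to\infty$, it is of larger order than the error $n^{-2/(d+6)}$ of the simple choice $H=n^{-2/(d+6)}I$. These results support taking the pilot of size $\tau$, and searching only over bandwidths not much larger than the pilot.

The three proofs share a starting point. By Lemma A.1 and (3.1), on $\Omega_n$ the norm $\|\tilde f-f\|_{(3)}$ is bounded by a nonrandom null sequence, and $\int|x|^p\tilde f$ by a power of $n$. Results (2.2) and (2.5) hold for every perturbation, and hence uniformly over densities obeying such bounds. Since $\tilde f_H=\hat f_{H_1+H}$, we have, uniformly on $\Omega_n$ and in $H\in\mathscr H$,
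$$\hat R(H)\sim\Psi\{\hat\beta(H),H\},\tag{3.2}$$
where
$$\hat\beta(H)=\nabla\hat f_{H_1+H}(\tilde m)=\tfrac12\int_0^1\nabla\Delta_H\hat f_{H_1+sH}(\tilde m)\,ds=\tfrac12T(H)+o(\|H\|).\tag{3.3}$$
Formula (2.3) applies to $\tilde m$, on taking $b=h_1$.

We also use a consequence of Brouwer's theorem. Suppose that $B$ is continuous, $S^+$ is linear, and
$$|B(A+S^+y)-y|\le r\quad\text{for all }|y|\le r.\tag{3.4}$$
Then $y\mapsto y-B(A+S^+y)$ has a fixed point, so $B$ vanishes at one of the matrices $A+S^+y$.

PROOF OF THEOREM 3.1. By Theorem 2.2, only sufficiency remains. Let $g$ be a smooth perturbation and apply Lemma 2.1 with $S=T_g$. Put $\Gamma=\rho(\hat H)/\rho_0$ on $\Omega_n$, and $\Gamma=1$ elsewhere. We first establish two claims, both uniform in $H\in\mathscr H$.

(A) Under (2.7), $R_g(H)\asymp\rho(H)$, and $\Gamma$ is bounded in every $L^q$.

(B) Under (2.6), $\beta_g(H)=\frac12T_g(H)+o\{\rho(H)\}$, and $\hat R(H)/\rho(H)\to1$ in probability.

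If $f$ is of type I, compactness gives $\|H\|\lesssim|T_g(H)|\lesssim\rho(H)$ for large $n$. Both claims then follow from (2.2), (2.5), (3.2) and (3.3), with $\Gamma\le1+o(1)$.

Suppose next that $b=O(\tau)$. On $\Omega_n$, (2.3) and Lemma A.1 give $|\tilde m-m_g|\lesssim\tau^2$. The matrices $G=H_1+sH$ in (3.3) have $\kappa(G,H_1)$ bounded, so
$$|D^3g_G(\tilde m)-D^3g(m_g)|\lesssim\tau^2.$$
By Lemma A.2, the supremum of $|D^3\eta_G(x)|$ over these $G$ and over $|x-m_g|\le h_1$ has $L^q$ norm $O\{\sigma(H_1)h_1^{-2}\}=O(\tau^2)$. Hence there is a variable $\xi$, bounded in every $L^q$, such that on $\Omega_n$,
$$\sup_{\mathscr H}|\hat\beta(H)-\tfrac12T_g(H)|\le\xi b^2\tau^2,\qquad\sup_{\mathscr H}|\beta_g(H)-\tfrac12T_g(H)|\lesssim b^2\tau^2.\tag{3.5}$$
By (1.2), $b^2\tau^2\lesssim\sigma_b\le\sigma(H)$. Now (2.5) and (2.8) give $R_g\asymp\rho$. Comparing $\hat R(\hat H)$ with $\hat R(H_0)$ gives $\Gamma\lesssim1+\xi$. This proves (A).

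For (B) it suffices, by (3.5), that $b^2\tau^2=o(\rho_0)$. When $b=o(\tau)$ this follows from (1.2). When $f$ is of type II and $b=O(\tau)$, it follows because $\rho_0/\sigma_b\to\infty$. Indeed, if $\rho_0=O(\sigma_b)$ along a subsequence, then $\sigma(H_0)=O(\sigma_b)$ and $T_g(H_0)=o(b^2)$. A limit point of $H_0/b^2$ would then be a positive definite element of $\mathscr N$.

We now pass from the criterion to the estimator. By (A) and Lemma 2.1(ii), $\hat\kappa=\kappa(\hat H,H_0)I(\Omega_n)$ is bounded in every $L^q$. Splitting according to $2^{j-1}\le\hat\kappa<2^j$, and using Lemma A.2 and the Cauchy–Schwarz inequality,
$$E\{|\zeta_{\hat H}|^{2p}I(\Omega_n)\}\le\sum_{j\ge1}\{C2^{Cj}\sigma(H_0)\}^{2p}P(\hat\kappa\ge2^{j-1})^{1/2}\lesssim\rho_0^{2p}.$$
Also $|\beta_g(\hat H)|\lesssim\Gamma\rho_0$ on $\Omega_n$. So by (2.3),
$$\|\{\hat m(\hat H)-m_g\}I(\Omega_n)\|_{2p}\lesssim\rho_0\asymp R_0(g),\tag{3.6}$$
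and the same bound holds for $\hat m(H_0)$. With (2.4), this shows that the order of the minimum is attained under (2.7).

Under (2.6), claim (B) gives $R_0(g)\sim R_g(H_0)\sim\rho_0$. It also shows that $\Gamma$ and $\hat R(\hat H)/\rho_0$ tend to 1 in probability. By Lemmas 2.1(iii) and A.2,
$$\beta_g(\hat H)-\beta_g(H_0)=o_p(\rho_0),\qquad\zeta_{\hat H}-\zeta_{H_0}=o_p(\rho_0).$$
Thus $\hat m(\hat H)-\hat m(H_0)=o_p(\rho_0)$. By (3.6) and (2.4), this difference is $o(\rho_0)$ in $L^p$ as well, which completes the proof. □

PROOF OF THEOREM 3.2. Here $f=\phi_I$ and $m=0$. We work along a subsequence on which $h_1/\tau$ tends to $\infty$ or to 0, and elsewhere take $b=n^{-1/(d+8)}$. Let
$$S_1(A)=\nabla\Delta_A(x_1|x|^2)=2(\operatorname{tr}A)e_1+4Ae_1.$$
This map is onto, and $|S_1(A)|\ge2\|A\|$ for $A\ge0$.

*Case $h_1/\tau\to\infty$.* We arrange that the pilot reports a bias which is not there. By (1.2) we may choose $b=o(\tau)$ with $b^2h_1^2/\sigma_b\to\infty$, and then (1.1) holds.

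Choose an odd, smooth, compactly supported $\psi$ that vanishes near 0, such that $\psi*\phi_I$ has the same third derivatives at 0 as $x_1|x|^2$. This is possible because the third derivatives of $\phi_I$ are odd, analytic and linearly independent. Put $g(x)=f(x)+h_1^5\psi(x/h_1)$. This is a smooth perturbation with $m_g=0$ and $T_g=0$. Hence $\sup_{\mathscr H}|\beta_g|\lesssim b^4\lesssim\sigma_b$ and $R_0(g)\lesssim\sigma_b$.

On $\Omega_n$ we have $|\tilde m|\lesssim h_1^4+\tau^4\log n=o(h_1^2)$. Also $b=o(h_1)$ and $\sigma(H_1)h_1^{-2}=o(h_1^2)$. So (3.3) and Lemma A.2 yield, uniformly on $\mathscr H$,
$$\hat\beta(H)=\tfrac12h_1^2S_1(H)+o_p(h_1^2\|H\|).$$
Apply Lemma 2.1 with $S=h_1^2S_1$. Then $\hat R/\rho\to1$ uniformly in probability, whence $\kappa(\hat H,H_0)\to1$ in probability.

Moreover $\sigma(H_0)/\sigma_b\to\infty$. Otherwise $h(H_0)\asymp b$ along a subsequence, giving $\rho_0\gtrsim b^2h_1^2$ in contradiction to Lemma 2.1(i). By (2.3) and Lemma A.2,
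$$\hat m(\hat H)=Q^{-1}\zeta_{H_0}+o_p\{\sigma(H_0)\}.$$
By the normal approximation in Theorem 2.1, the $L^p$ error is at least $c\sigma(H_0)$. This is of larger order than $R_0(g)$.

*Case $h_1/\tau\to0$.* We arrange that the rule reproduces the random error of the pilot. Put $b=(h_1\tau)^{1/2}$ and $\sigma_1=\sigma(H_1)$. Then (1.1) holds, $\sigma_b=o(\sigma_1)$ and $\sigma_1=o(b^2)$. Let $g=f+\sigma_1b^{-2}U_{e_1}$, with $U_y$ as in the proof of Theorem 2.2. By symmetry $f$ contributes no bias, so uniformly in bounded $A\ge0$,
$$\beta_g(b^2A)=\sigma_1\{\tfrac12S_1(A)+o(1)\}.$$
Taking $A=\varepsilon I$ with $\varepsilon$ arbitrarily small shows that $R_0(g)=o(\sigma_1)$.

Since $\beta_g(H_1)=o(\sigma_1)$, the vector $Y=Q\tilde m/\sigma_1$ has a nondegenerate normal limit. Expand $\nabla\hat f_{H_1+b^2A}(\tilde m)$ about 0 and use Lemmas A.1 and A.2. Uniformly on compact sets of positive definite $A$,
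$$\hat\beta(b^2A)/\sigma_1=\tfrac12S_1(A)-Y+o_p(1).\tag{3.7}$$
Fix a small $r>0$, and let $S^+$ be a right inverse of $\frac12S_1$. With probability bounded away from zero, $\Omega_n$ occurs, $|Y-\frac14S_1(I)|\le r/2$, and (3.4) holds for the map (3.7) at $A=I/2$.

On that event $\hat\beta(b^2A)=0$ for some $A$ near $I/2$, so $\hat R(\hat H)\lesssim\sigma_b$. By (2.8), $\hat H/b^2$ then lies in a fixed compact set of positive definite matrices, and $\hat\beta(\hat H)=o(\sigma_1)$. Therefore $\frac12S_1(\hat H/b^2)=Y+o_p(1)$, and (2.3) gives
$$\hat m(\hat H)=\sigma_1\{Q^{-1}Y+o_p(1)\}$$
on the same event. The $L^p$ error is thus at least $c\sigma_1$. □

PROOF OF THEOREM 3.3. Work on $\Omega_n$. By (3.3), $\hat\beta(b^2A)/b^2\to\frac12T(A)$ uniformly. Apply (3.4) with a right inverse of $\frac12T$. For each $\varepsilon\in(0,1)$, the map $A\mapsto\hat\beta(b^2A)$ then has a zero within $o(1)$ of $(1-\varepsilon)A_0$. Hence $\hat R(\hat H)\le\{V(A_0)+o(1)\}\sigma_b$.

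By (2.8), $\hat\beta(\hat H)=O(\sigma_b)$. Moreover every limit point $A$ of $\hat H/b^2$ is positive definite, lies in $\mathscr N$ and has $V(A)\le V(A_0)$. Thus $\hat H/b^2\to A_0$. By (2.3),
$$\tilde m-m=\tfrac12h_1^2Q^{-1}T(I)+o(h_1^2).$$

Subtract $\hat\beta(\hat H)=\nabla\hat f_{H_1+\hat H}(\tilde m)-\nabla\hat f_{H_1}(\tilde m)$ from $\nabla\hat f_{\hat H}(m)$. The three terms involving $\eta$ are $O_p(\tau^4)$ by Lemma A.2, and $\sigma_b=o(\tau^4)$. Therefore
$$\nabla\hat f_{\hat H}(m)=\tfrac12\int_0^1\{\nabla\Delta_{\hat H}f_{s\hat H}(m)-\nabla\Delta_{\hat H}f_{s\hat H+H_1}(\tilde m)\}\,ds+O_p(\tau^4).$$
By the heat equation and Taylor's theorem, the integrand equals
$$-b^2\{\tfrac12h_1^2\nabla\Delta_{A_0}\Delta_If(m)+\nabla^2\Delta_{A_0}f(m)(\tilde m-m)\}+o(b^2h_1^2).$$
Since $\tau^4=o(b^2h_1^2)$, the result follows from (2.3). □

**4. Examples.** The type of a density is unchanged by nonsingular affine maps. It may be computed from $\log f$, because $D^3f(m)=f(m)D^3\log f(m)$. When $d=1$, $f$ is of type I if $f'''(m)\ne0$ and of type III otherwise. In any dimension, densities symmetric about $m$ are of type III.

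Suppose that $f$ is a product of $d$ univariate densities, exactly $j$ of which have nonzero third derivative at the mode, where $1\le j<d$. Then $|T(H)|\asymp t^2$, where $t^2$ is the sum of the corresponding $j$ diagonal entries of $H$. So $f$ is of type II. Hadamard's inequality gives $\sigma(H)\ge(nb^{d-j}t^{j+2})^{-1/2}$, and a diagonal matrix achieves this up to a constant. Hence, for $b=O(\tau)$,
$$R_0(f)\asymp(nb^{d-j})^{-2/(j+6)}=o(n^{-2/(d+6)}).$$
The bootstrap attains this error, with the exact constant, without being told which directions are skewed.

Finally, let $d\ge2$ and let $f$ be the Dirichlet density proportional to $\prod_{i=0}^dx_i^{a_i}$ on the simplex, with every $a_i>5$. Its mode has coordinates $m_i=a_i/\sum_ka_k$. For vectors $v,x$ whose coordinates sum to zero, $v\cdot T(xx^\top)$ is a fixed positive multiple of
$$q_v(x)=\sum_iv_ix_i^2/m_i^2.$$
If some $m_k>\frac12$, take $v_i=m_i$ for $i\ne k$. The Cauchy–Schwarz inequality shows that $q_v$ is positive definite, so $f$ is of type I.

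Conversely, suppose that $q_v\ge0$ with $v\ne0$, and let $v_k<0$. Testing on $x=e_k-e_i$ shows that $v_i>0$ for all $i\ne k$. Testing on $x_i=m_i^2/v_i$, $i\ne k$, then gives
$$m_k^2\ge\Bigl(\sum_{i\ne k}v_i\Bigr)\sum_{i\ne k}m_i^2/v_i\ge(1-m_k)^2.$$
So if every $m_i<\frac12$, no $q_v$ with $v\ne0$ is nonnegative. Then $T$ is onto, and by the separating hyperplane theorem it annihilates a positive definite matrix.

Thus the minimum is attainable for every range if one coordinate of the Dirichlet mode exceeds $\frac12$. If all are below $\frac12$, it is attainable exactly when $b=o(\tau)$, and Theorem 3.3 applies when $b/\tau\to\infty$.

## APPENDIX

Let $g$ be a perturbation of $f$, and let $\mathscr H^+$ be $\mathscr H$ with $b$ replaced by 1. For $H\in\mathscr H^+$, writing $h=h(H)$ and $\sigma=\sigma(H)$,
$$h\ge n^{-1/6},\qquad\sigma h\le\sigma/h\le\min\{h^{1/2},(nh^{d+4})^{-1/2}\}\le n^{-1/(2d+10)}.\tag{A.1}$$
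For any $H>0$ and $k\le3$, the variable $D^k\phi_H(x-X_1)$ is bounded by $C(\det H)^{-1/2}h^{-k}$. Its second moment is at most $C(\det H)^{-1/2}h^{-2k}$. Rosenthal's inequality therefore gives, for $q\ge2$,
$$\sup_x\|D^k\eta_H(x)\|_q\le C_q\,\sigma h^{1-k}(1+\sigma h).\tag{A.2}$$

LEMMA A.1. *For every $\lambda>0$, with probability $1-O(n^{-\lambda})$,*
$$\sup_x|D^k\eta_H(x)|\le\sigma(H)h(H)^{1-k}\log n\quad\text{for all }H\in\mathscr H^+,\ 0\le k\le3.\tag{A.3}$$

PROOF. For fixed $(x,H)$, Bernstein's inequality and (A.1) show that half the stated bound is exceeded with probability at most $C\exp\{-c(\log n)^2\}$.

The bound is at least $n^{-1/2}\log n$. By the moment assumption, for large $K$ we have $\max|X_i|\le n^K$ with probability $1-O(n^{-\lambda})$. On that event, if $K$ is large enough, $D^k\hat f_H(x)$ and $D^kg_H(x)$ are both $O(n^{-1})$ for $|x|>2n^K$.

On the remaining set of $(x,H)$, both $D^k\eta_H(x)$ and the bound are Lipschitz with constants polynomial in $n$, since $h\ge n^{-1/6}$. A union bound over a net of polynomial size finishes the proof. □

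LEMMA A.2. *Let $G\in\mathscr H^+$ and $x_0$ be nonrandom, and let $q\ge2$, $k\le3$, $u\ge1$ and $0<\varepsilon\le\frac14$. For a constant $C$ not depending on $n,G,x_0,u$ or $\varepsilon$,*
$$\Bigl\|\sup\bigl\{|D^k\eta_H(x)|:\ \kappa(H,G)\le u,\ |G^{-1/2}(x-x_0)|\le1\bigr\}\Bigr\|_q\le Cu^C\sigma(G)h(G)^{1-k},$$
$$\Bigl\|\sup\bigl\{|\nabla\eta_H(x_0)-\nabla\eta_G(x_0)|:\ \kappa(H,G)\le1+\varepsilon\bigr\}\Bigr\|_q\le C\varepsilon\,\sigma(G).$$

PROOF. Put $G'=G/(2u)$. Then $\eta_H=\eta_{G'}*\phi_{H-G'}$, and $G/(2u)\le H-G'\le uG$. For the stated $x$ and all $y$, it follows that
$$\phi_{H-G'}(x-y)\le e^{1/2}(2u)^d\phi_{2uG}(x_0-y).$$
The first supremum is therefore at most
$$e^{1/2}(2u)^d\int|D^k\eta_{G'}(y)|\,\phi_{2uG}(x_0-y)\,dy.$$
Now apply Minkowski's inequality, (A.1) and (A.2). For the second bound take $G'=G/2$. The mean value theorem gives $|\phi_{H-G'}-\phi_{G'}|\le C\varepsilon\phi_G$, and the same argument applies. □

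PROOF OF THEOREM 2.1. Let $\int|x|^pg=O(n^c)$. Define $\Omega_n$ to be the event that (A.3) holds and $n^{-1}\sum|X_i|^p\le n^{c+p}$. Then $P(\Omega_n^c)=O(n^{-p})$. On $\Omega_n$, (A.1) gives $\sup_{\mathscr H}\|\hat f_H-f\|_{(2)}\to0$, so $\hat m(H)\to m$ uniformly. The identity
$$0=\nabla\hat f_H(m_g)+\int_0^1\nabla^2\hat f_H[m_g+s\{\hat m(H)-m_g\}]\,ds\ \{\hat m(H)-m_g\}$$
now yields (2.3).

Choose $\gamma>0$ such that $\|F-f\|_{(0)}\le\gamma$ forces every maximiser of $F$ to lie within distance 1 of $m$. Let $\mathscr E$ be the event that $\sup_{\mathscr H}\|\hat f_H-f\|_{(0)}>\gamma$. The contribution of $\Omega_n^c\setminus\mathscr E$ to (2.4) is $O(n^{-p})$.

Every critical point of $\hat f_H$ is a weighted mean of the data, so $|\hat m(H)-m_g|\le\max_i|X_i-m_g|$. Replacing $X_i$ by an independent copy changes $\hat f_H$ by at most $C(\sigma h)^2=o(1)$. For large $n$, therefore, $\mathscr E$ implies the corresponding event for the modified sample, with $\gamma/2$ in place of $\gamma$. That event is independent of $X_i$, and by Lemma A.1 it has probability $O(n^{-\lambda})$ for every $\lambda$. The contribution of $\mathscr E$ is thus at most $nE|X_1-m_g|^p\,O(n^{-\lambda})$. This proves (2.4).

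Finally, take any sequence $H=H_n\in\mathscr H$ and put
$$Y_n=n^{1/2}(\det H)^{1/4}H^{1/2}\zeta_H.$$
This is a sum of independent centred vectors, each bounded by $C\sigma h\to0$. Its covariance is
$$\int\nabla\phi_I(z)\nabla\phi_I(z)^\top g(m_g-H^{1/2}z)\,dz+o(1)\to\tfrac12(4\pi)^{-d/2}f(m)I.$$
So $Y_n$ is asymptotically normal, and all its moments are bounded by Rosenthal's inequality. It can therefore be coupled with its limit so that the difference tends to zero in $L^p$.

The map taking $Y_n$ to $\zeta_H$ has norm $\sigma(H)$, whence $\|\zeta_H-Z_H\|_p=o\{\sigma(H)\}$. By (2.8),
$$\|\beta_g(H)+\zeta_H\|_Q\sim\Psi\{\beta_g(H),H\}.$$
By (A.2) and the Cauchy–Schwarz inequality, restriction to $\Omega_n$ does not affect this relation. Together with (2.3) and (2.4), it gives (2.5). □
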